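# Stable Approximation by Tanh Recurrent Networks Is Limited by a Symmetry, Not by Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest uniform error with which continuous-time tanh recurrent neural networks (RNNs) can approximate a sequence relationship when all weights are perturbed adversarially. Wang, Li and Li (2024) deduced exponentially decaying memory from stable approximation, under side conditions on the approximating networks. We find the exact answer for unrestricted networks. For every fading target and every perturbation radius $\beta>0$, the optimal error equals an explicit number $\Delta$, which measures how nonlinearly the target responds to a constant input offset. It depends neither on $\beta$ nor on the rate of memory decay. Consequently, every linear target with an integrable kernel is stably approximated by plain tanh RNNs, whereas linear RNNs require exponential decay. In the other direction, the square of an exponential moving average cannot be approximated robustly any better than by a constant, even with a stable reparameterization. The lower bound uses a controllability argument, and the matching construction uses an oscillation generated inside the network.

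## 1 Introduction

Recurrent neural networks model relationships between sequences through a hidden dynamical system, and long-term dependencies are a well-known difficulty for them (Bengio et al., 1994). Approximation theory gives one explanation. A linear target that is approximated by uniformly stable linear RNNs has exponentially decaying memory (Li et al., 2021; 2022). This is called the *curse of memory*.

Wang et al. (2024) asked whether a nonlinear activation removes the curse. They call an approximation *stable* if its limiting worst-case error under weight perturbations is continuous in the perturbation radius. Their Bernstein-type theorem derives exponential memory decay from stable approximation by tanh-like RNNs, and they propose to reparameterize the recurrent matrix as a remedy. The theorem has two side conditions: the weights are bounded uniformly in the width, and the perturbed models have uniformly decaying memory.

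For linear RNNs, stability alone implies the curse (Proposition 2.3). One may therefore hope to remove the side conditions in the nonlinear case too. One may also hope for a converse, saying that exponential decay suffices for stable approximation. This paper shows that, in the uniform norm, both improvements are impossible. It does so by computing the optimal error under perturbation exactly.

Our contributions are the following.

1. We prove a lower bound $\Delta$ on the perturbation error of every tanh RNN, at every positive radius. It needs no side conditions and survives stable reparameterization.
2. We construct tanh RNNs that attain $\Delta$ in the limit, at all radii simultaneously. This characterizes the stably approximable targets, and the characterization imposes no rate of memory decay.
3. We extend the construction to the Sobolev-type norm when the readout is fixed or is perturbed in $\ell^1$. This covers the kernel $(1+t)^{-1.1}$, which Wang et al. use to illustrate the curse.

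**Notation.** We write $|\cdot|_p$ for vector norms, $|\cdot|_2$ also for the spectral norm, and $\|\cdot\|_\infty$ for the supremum over time. Bold letters denote sequences, and a dot denotes a time derivative. The function $\tanh$ acts coordinatewise. Differential equations hold almost everywhere.

## 2 Problem formulation and prior results

We first specify the targets and the norm. We then recall the architecture, the notion of stability, and the known results.

### 2.1 The approximation problem

An input is a measurable function $\mathbf x:[0,\infty)\to[-1,1]^d$, extended by zero to negative times. Its history at time $t$ is $x^t(s)=x_{t-s}$, $s\ge0$. Histories lie in
$$\mathcal B=\{\xi\in L^\infty([0,\infty),\mathbb R^d):\ |\xi(s)|_\infty\le1\text{ a.e.}\}.$$
We give $\mathcal B$ the weak\* topology, in which it is compact and metrizable.

**Definition 2.1.** A *fading target* is a functional sequence $H_t(\mathbf x)=F(x^t)$, where $F:\mathcal B\to\mathbb R$ is continuous and $F(0)=0$.

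This class contains every linear target $F(\xi)=\int_0^\infty\rho(s)^\top\xi(s)\,ds$ with $\rho\in L^1$, and every finite Volterra series with integrable kernels and no constant term. We measure errors uniformly over the infinite horizon:
$$\|\mathbf H\|=\sup_{\mathbf x}\sup_{t\ge0}|H_t(\mathbf x)|,\qquad 
\|\mathbf H\|_{W^1}=\|\mathbf H\|+\sup_{\mathbf x}\operatorname*{ess\,sup}_{t\ge0}\Big|\frac{d}{dt}H_t(\mathbf x)\Big|.$$
The first norm is used unless we say otherwise.

### 2.2 The RNN architecture and prior results

For $\theta=(W,U,b,c)\in\mathbb R^{m\times m}\times\mathbb R^{m\times d}\times\mathbb R^m\times\mathbb R^m$, the RNN is
$$\dot h_t=\tanh(Wh_t+Ux_t+b),\qquad h_0=0,\qquad \widehat H_t(\mathbf x;\theta)=c^\top h_t. \tag{1}$$
Put $|\theta|_2=\max(|W|_2,|U|_2,|b|_2,|c|_2)$.

**Definition 2.2** (Wang et al., 2024). The *perturbation error* of $\theta$ is
$$E_\theta(\beta)=\sup_{|\tilde\theta-\theta|_2\le\beta}\|\mathbf H-\widehat{\mathbf H}(\cdot;\tilde\theta)\|.$$
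For networks $\theta_m$ of width $m$, let $E(\beta)=\limsup_mE_{\theta_m}(\beta)$. They form a *$\beta_0$-stable approximation* of $\mathbf H$ if $E(0)=0$ and $E$ is finite and continuous on $[0,\beta_0]$.

Our conventions differ from those of Wang et al. in three ways.

- We start at time $0$ rather than $-\infty$, because $h=0$ is not at rest once $b$ is perturbed.
- We bound the inputs. The output of (1) has speed at most $|c|_1$, so it cannot follow a nonzero linear target at all amplitudes.
- We do not divide the error by $\|\mathbf x\|_\infty$, because a perturbed bias produces output at $\mathbf x=0$. Our lower bound carries over to that larger norm, but we do not claim our upper bounds for it. Dividing by $1+\|\mathbf x\|_\infty$, as in the memory function of Wang and Li (2024), gives a norm equivalent to ours.

The memory function of a target is $\mathcal M(\mathbf H)(t)=\sup_{x\ne0}|\frac d{dt}H_t(x\mathbf 1_{[0,\infty)})|/|x|_\infty$. For a linear target it is $|\rho(t)|_1$. The theorem of Wang et al. states that $\beta_0$-stable approximation in their Sobolev-type norm, together with the two side conditions, gives $e^{\beta t}\mathcal M(\mathbf H)(t)\to0$ for $\beta<\beta_0$.

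The following version of the known linear result shows that our conventions do not by themselves remove the curse.

**Proposition 2.3.** Replace $\tanh$ by the identity in (1). If a linear target has a $\beta_0$-stable approximation by such networks, with weights of any size, then $\int_0^\infty e^{\beta_0t}|\rho(t)|_1\,dt<\infty$.

## 3 Main results

We define the quantity that governs stable approximation, prove that it bounds the error from below, and then show that the bound is attained. All proofs are in Appendix A.

### 3.1 The offset defect of a target

Suppose $W$ is invertible. Adding a constant $a$ to the input and $-W^{-1}Ua$ to the state leaves the differential equation in (1) unchanged. The output then changes by a linear function of $a$. We measure how far a target is from sharing this symmetry.

**Definition 3.1.** The *offset defect* of a fading target is
$$\Delta(\mathbf H)=\frac12\min_{\gamma\in\mathbb R^d}\ \sup\big\{|F(\xi+a)-F(\xi)-\gamma^\top a|:\ a\in\mathbb R^d,\ \xi\in\mathcal B,\ \xi+a\in\mathcal B\big\}.$$

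The minimum exists because the supremum is continuous in $\gamma$ and tends to infinity with $|\gamma|_2$.

**Example 3.2.** Every linear target has $\Delta=0$, with $\gamma=\int\rho$. So does every target that is a continuous function of finitely many linear filters with zero-mean kernels.

Now let $d=1$ and $F(\xi)=(\int_0^\infty e^{-s}\xi(s)\,ds)^2$. Its memory function is at most $2e^{-t}$. Taking $\xi=0$ and $a=\pm1$ shows that $\Delta\ge\frac12$. Taking $\gamma=0$ shows that $\Delta=\frac12$.

### 3.2 A Bernstein-type lower bound

**Theorem 3.3.** For every fading target, every network $\theta$ of any width, and every $\beta>0$,
$$E_\theta(\beta)\ge\Delta(\mathbf H).$$
If $W$ is invertible, this holds even when only $U$ and $c$ are perturbed.

The symmetry alone does not prove this, because it moves the initial state. We must show that the network can actually reach two states related by the symmetry. We do so without assuming that it has an attracting equilibrium or forgets its initial state.

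The stable reparameterizations of Wang et al. make $W$ Hurwitz, hence invertible, and leave $U$ and $c$ as free parameters. Theorem 3.3 therefore applies to them. For the squared moving average, no such model has a smaller perturbation error than the error of the constant $\frac12$.

The obstruction comes from stability, since the architecture itself is universal.

**Proposition 3.4.** For every fading target, $\inf_\theta E_\theta(0)=0$.

### 3.3 Internal oscillation attains the lower bound

**Theorem 3.5.** For every fading target there are tanh RNNs $\theta_m$ with $E(\beta)=\Delta(\mathbf H)$ for all $\beta>0$. Hence, with the infimum taken over all widths and weights,
$$\inf_\theta E_\theta(\beta)=\begin{cases}0,&\beta=0,\\ \Delta(\mathbf H),&\beta>0.\end{cases}$$

**Corollary 3.6.** For a fading target, the following are equivalent.

1. It has a $\beta_0$-stable approximation by tanh RNNs for some $\beta_0>0$.
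2. It has an approximation by tanh RNNs with $E(\beta)=0$ for all $\beta\ge0$.
3. There is $\gamma$ such that $F(\xi+a)=F(\xi)+\gamma^\top a$ whenever $a\in\mathbb R^d$ and $\xi,\xi+a\in\mathcal B$.

In particular, every linear target with $\rho\in L^1$ is stably approximated with every radius.

*Proof.* Statement 1 gives $\Delta\le\lim_{\beta\downarrow0}E(\beta)=0$ by Theorem 3.3, which is statement 3. Statement 3 implies statement 2 by Theorem 3.5 and the monotonicity of $E$. Statement 2 implies statement 1. $\square$

**Interpretation of Theorem 3.5.** A linear RNN obtains a long time constant from an eigenvalue near the imaginary axis, and a small perturbation can push that eigenvalue across. A saturating neuron has another option. Consider
$$\dot h=\tanh\big(A(\ell+D-h)\big),$$
where $A$ is large and $D$ is a fast triangle wave of amplitude $T$. The neuron moves at velocity close to $\pm1$ nearly all the time, and its average velocity is $(\ell-h)/T$ when $|\ell-h|<T$. The time constant $T$ is now a ratio of large weights, which a bounded perturbation hardly changes.

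An added signal such as $D$ is called *dither* in control theory. We generate it with neurons of the same network, which are perturbed like all the others. Wang et al. observe that rescaling the weights to gain stability leaves the usual RNN hypothesis space. Dither produces the effect of such a rescaling inside that space.

### 3.4 The Sobolev-type norm and the size of the weights

**Theorem 3.7.** Let $\mathbf H$ be a fading target with $\Delta(\mathbf H)=0$. Suppose its outputs are absolutely continuous, with
$$\tfrac d{dt}H_t(\mathbf x)=\nu^\top x_t+G(x^t)$$
for some $\nu\in\mathbb R^d$ and some continuous $G:\mathcal B\to\mathbb R$. Measure errors in $\|\cdot\|_{W^1}$, and perturb $W,U,b$ as in Definition 2.2. Then there are tanh RNNs $\theta_m$ such that, for all $\beta\ge0$:

- (a) $E(\beta)=0$ if $c$ is not perturbed;
- (b) $E(\beta)=\beta$ if $c$ is perturbed subject to $|\tilde c-c|_1\le\beta$.

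The hypothesis holds for every linear target with $\rho\in W^{1,1}([0,\infty))$, with $\nu=\rho(0)$ and $G(\xi)=\int\dot\rho^\top\xi$. In particular it holds for $\rho(t)=(1+t)^{-1.1}$.

These results do not contradict the theorem of Wang et al., because our networks violate both side conditions. Their weights grow, and a perturbed readout sees an oscillation that never decays. For a nonzero target, $E\equiv0$ is impossible without growth of the weights.

**Proposition 3.8.** For every fading target, every $\theta$ and every $\beta>0$,
$$E_\theta(\beta)\ge\frac{\beta}{2|W|_2+\beta}\,\|\mathbf H\|.$$

## 4 Related work

The closest work is Wang et al. (2024), whose architecture and notion of stability we use. It builds on the linear theory of Li et al. (2021; 2022). Wang and Li (2024) prove a curse of memory for state-space models. They also obtain stable approximation of linear targets by reparameterized linear RNNs when only the recurrent weights are perturbed. Corollary 3.6 covers all these targets with no reparameterization and with all weights perturbed, and it also decides every nonlinear fading target. Theorem 3.7 is the corresponding statement in the Sobolev-type norm that they use.

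Approximation by a bank of linear filters followed by a polynomial goes back to Boyd and Chua (1985), and we use their idea. Hanson and Raginsky (2020) and Álvarez-López et al. (2026) prove infinite-horizon universality theorems for leaky continuous-time networks. Those results do not ask for a perturbation radius that is independent of the accuracy. Our lower bound is specific to (1), which has no leak term.

Smoothing a nonlinearity by an external dither is classical (Zames and Shneydor, 1976; Iannelli et al., 2006), and Lemma A.5 is an averaging statement of that kind. Suppressing noise by copying units goes back to von Neumann (1956). Nonlinear error correction (Toyoizumi, 2012) and oscillatory drive (Champion et al., 2023) have been proposed as sources of robust memory in neural circuits. The lower bound uses the linear independence of dilated and translated copies of $\tanh$, which also underlies the identifiability and controllability theory of (1) (Albertini and Sontag, 1993; Sontag and Sussmann, 1997).

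## 5 Conclusion

At every positive radius, the optimal perturbation error of tanh RNNs equals the offset defect of the target. Exponential memory decay is thus neither necessary nor sufficient for stable approximation in the uniform norm. Nonlinearity removes the curse that linear RNNs suffer in the same setting. The obstruction that remains is one that stable reparameterization cannot remove.

We have not settled the Sobolev-type norm with Euclidean perturbations of the readout, nor the case where only one side condition is dropped. Our construction relies on continuous time, gives no bound on the width, and says nothing about whether training finds it.

## References

- F. Albertini and E. D. Sontag. For neural networks, function determines form. *Neural Networks*, 1993.
- A. Álvarez-López, J.-P. Ortega and F. Rossmannek. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242, 2026.
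- J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
- Y. Bengio, P. Simard and P. Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks*, 1994.
- S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits and Systems*, 1985.
- K. P. Champion, O. Gozel, B. S. Lankow, G. B. Ermentrout and M. S. Goldman. An oscillatory mechanism for multi-level storage in short-term memory. *Communications Biology*, 2023.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 1989.
- J. Hanson and M. Raginsky. Universal simulation of stable dynamical systems by recurrent neural nets. *L4DC*, 2020.
- P. Hartman. *Ordinary Differential Equations*. Wiley, 1964.
- L. Iannelli, K. H. Johansson, U. Jönsson and F. Vasca. Averaging of nonsmooth systems using dither. *Automatica*, 2006.
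- Z. Li, J. Han, W. E and Q. Li. On the curse of memory in recurrent neural networks: approximation and optimization analysis. *ICLR*, 2021.
- Z. Li, J. Han, W. E and Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. *JMLR*, 2022.
- E. D. Sontag and H. J. Sussmann. Complete controllability of continuous-time recurrent neural networks. *Systems & Control Letters*, 1997.
- T. Toyoizumi. Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons. *Neural Computation*, 2012.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
- S. Wang and Q. Li. StableSSM: alleviating the curse of memory in state-space models through stable reparameterization. *ICML*, 2024.
- S. Wang, Z. Li and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. *ICLR*, 2024. arXiv:2305.19190.
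- G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automatic Control*, 1976.

## Appendix A. Theoretical results and proofs

We state two classical theorems and then prove the main results. Four lemmas are stated and proved in Section A.6. They give a comparison principle (A.4), the averaged behaviour of a dithered neuron (A.5), a robust waveform generator (A.6), and a reduction of the target to finitely many filters (A.7).

### A.1 Classical results and preliminaries

**Theorem A.1** (Filippov–Ważewski relaxation; Aubin and Cellina, 1984, Ch. 2). Let $X\subset\mathbb R^d$ be compact and let $\Phi:\mathbb R^m\times X\to\mathbb R^m$ be bounded and Lipschitz. Every absolutely continuous $k$ on $[0,T]$ with $\dot k\in\operatorname{conv}\Phi(k,X)$ is a uniform limit of solutions of $\dot h=\Phi(h,x_t)$, $h_0=k_0$, with measurable controls $x_t\in X$.

**Theorem A.2** (Andronov–Witt; Hartman, 1964, Ch. IX). A periodic orbit of a smooth autonomous equation is an asymptotically stable set if $1$ is a simple Floquet multiplier and all other multipliers lie in the open unit disc.

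For integers $k\ge1$, define the filters
$$f_k(\xi)=\int_0^\infty ke^{-ks}\xi(s)\,ds\in[-1,1]^d.$$
They are continuous on $\mathcal B$. They separate its points, because the functions $e^{-ks}$ span a dense subspace of $L^1$. Along an input we write $f_k$ for $f_k(x^t)$. It starts at $0$ and satisfies
$$\dot f_k=k(x-f_k),\qquad\text{hence}\qquad \frac d{dt}\Big(f_1-\frac{f_k}k\Big)=f_k-f_1. \tag{2}$$

Uniform continuity of $F$ on $\mathcal B$ gives
$$\operatorname{osc}(S):=\sup\{|F(\xi)-F(\xi')|:\xi=\xi'\text{ on }[0,S]\}\to0\quad\text{as }S\to\infty.$$
It also gives $\sup_{\mathbf x}|H_t(\mathbf x)|\to0$ as $t\to0$.

### A.2 Proof of Theorem 3.3

Let $E=E_\theta(\beta)$, which we may assume finite. Move $W$ and $U$ by at most $\beta$ so that $W$ is invertible and the entries $u_1,\dots,u_m$ of the first column $u$ of $U$ have distinct nonzero absolute values. If $W$ is already invertible, leave it unchanged. We work with this network. Its error is at most $E$ for every readout within distance $\beta$ of $c$.

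**Step 1: the state is bounded.** Comparing the readouts $c$ and $c+\beta h_t/|h_t|_2$ gives $|h_t|_2\le2E/\beta$. So the closure $\mathcal R$ of the set of states reachable from $0$ is compact.

**Step 2: the averaged velocity can be varied in every direction.** Fix $a\in\mathbb R^d$ with $|a|_\infty<2$, and put $r=1-|a|_\infty/2$. Define
$$\bar\sigma(z)=\frac1{2r}\int_{-r}^r\tanh(z+su)\,ds,\qquad z\in\mathbb R^m.$$

For a unit vector $n$, the function $s\mapsto n^\top\tanh(z+su)$ is not constant on $[-r,r]$. To see this, take the index $j$ with the largest $|u_j|$ among those with $n_j\ne0$. Its term has a complex pole at distance $\pi/(2|u_j|)$ from the real axis. The poles of the other nonzero terms are farther from the axis, so this pole does not cancel.

It follows that $\max_{|s|\le r}n^\top(\tanh(z+su)-\bar\sigma(z))>0$. This maximum is continuous in $(n,z)$. It is therefore at least some $r_0>0$ for all unit $n$ and all $z\in W\mathcal R+b$. By the separation theorem, for these $z$,
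$$\bar\sigma(z)+w\in\operatorname{conv}\{\tanh(z+su):|s|\le r\}\qquad\text{whenever }|w|_2\le r_0. \tag{3}$$

**Step 3: two states of $\mathcal R$ differ by $v=-W^{-1}Ua$.** Let $\dot k=\bar\sigma(Wk+b)$ with $k_0=0$. Theorem A.1 gives $k_t\in\mathcal R$ for all $t$. Choose $T>|v|_2/(2r_0)$ and put
$$k^\pm_t=k_t\pm\frac t{2T}v,\qquad 0\le t\le T.$$
For $|s|\le r$, the input value $x=\pm\frac t{2T}a+(s,0,\dots,0)$ lies in $[-1,1]^d$ and satisfies
$$Wk_t^\pm+Ux+b=Wk_t+b+su.$$
Also $\dot k^\pm=\bar\sigma(Wk+b)\pm v/(2T)$. By (3), this velocity lies in the convex hull of the velocities available to the network at $k^\pm_t$. Theorem A.1 now gives $k_T^\pm\in\mathcal R$, and $k_T^+-k_T^-=v$.

**Step 4: conclusion.** Start at a reachable state and feed the input $t\mapsto\xi(S-t)$ for time $S$. The resulting history agrees with $\xi$ on $[0,S]$, so the final output is within $E+\operatorname{osc}(S)$ of $F(\xi)$. By continuous dependence on the initial state, the same holds from every state in $\mathcal R$.

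Let $\xi,\xi+a\in\mathcal B$. Feed $\xi$ in this way from $k_T^-$, and feed $\xi+a$ from $k_T^+$. Since $Wv+Ua=0$, the two states differ by $v$ throughout. The outputs differ by $c^\top v=\gamma^\top a$, where $\gamma^\top=-c^\top W^{-1}U$ does not depend on $a$. Letting $S\to\infty$ gives
$$|F(\xi+a)-F(\xi)-\gamma^\top a|\le2E.$$
The case $|a|_\infty=2$ follows by applying this to $\lambda a$ and letting $\lambda\uparrow1$. Thus $\Delta\le E$. $\square$

### A.3 Proof of Theorem 3.5

We first build a network that tolerates large additive noise and has a very small state. Weight perturbations then act as a special case of this noise.

Consider
$$\dot h=\tanh(Wh+Ux+b+e),\qquad h_0=0, \tag{4}$$
with a measurable disturbance $e$. With $j$ running over the neurons, put
$$\|e\|_*=\Big(\sum_j\|e_j\|_\infty^2\Big)^{1/2},\qquad \|h\|_\Sigma=\sum_j\|h_j\|_\infty.$$
If $\|e\|_*\le B$, the average of $\|e_j\|_\infty$ over any $N$ neurons is at most $B/\sqrt N$. In an equation for a single neuron, $e$ denotes that neuron's component.

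**Proposition A.3.** Let $\mathbf H$ be a fading target and let $\varepsilon,B>0$. For every sufficiently large $m$ there is a network of width $m$ with the following property. For all inputs and all $\|e\|_*\le B$, the solution of (4) satisfies
$$\sup_t|c^\top h_t-H_t(\mathbf x)|\le\Delta+\varepsilon,\qquad\|h\|_\Sigma\le\varepsilon.$$

*Proof.* By Lemma A.7, $|F-\kappa-F^\circ|\le\Delta+\varepsilon/4$, where $\kappa$ is a constant and
$$F^\circ=\lambda(f_1,\dots,f_n)+\sum_jq_j(r_j).$$
Evaluating at the zero history gives $|\kappa|\le\Delta+\varepsilon/4$. By (2), each $r_j$ is the time derivative of a linear form $R_j$ in $f_1,\dots,f_n$.

We choose parameters in this order: a small $\alpha>0$, an integer $N\ge B^2/\alpha^6$, a small $\delta\le\alpha^2$, and a large frequency $\omega$. Constants in $O(\cdot)$ depend only on the chosen representation of $F^\circ$.

**Input layer.** Let $\dot{\bar x}=(\alpha/\delta)(x-\bar x)$ with $\bar x_0=0$. This is a Lipschitz input with values in $[-1,1]^d$. Bars will denote filters evaluated along $\bar x$. Convolutions commute, so $\dot{\bar f}_k=(\alpha/\delta)(f_k-\bar f_k)$. Since $|\dot{\bar f}_k|_\infty\le2k$, we get $\bar f_k=f_k+O(\alpha)$.

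For each input coordinate, take $N$ neurons
$$\dot h=\tanh\big(\alpha x-(\alpha/\delta)h+e\big).$$
Apply Lemma A.4 with $g=\delta\bar x$, using $|\operatorname{artanh}v-v|\le|v|^3$ for $|v|\le\frac12$. It gives
$$|h-\delta\bar x|\le(\delta/\alpha)(\|e\|_\infty+8\alpha^3).$$
The mean of the $N$ states is therefore within $9\delta\alpha^2$ of $\delta\bar x$.

**Filter layer.** This layer and the next consist of neurons
$$\dot h=\tanh\big(A(\ell+D-h)+e\big)$$
as in Lemma A.5, with $\eta=\delta\alpha^2$. Their signals $D$ are supplied below.

For each $k\le n$ and each input coordinate, let $\ell$ be the corresponding mean from the input layer. Take $Q(v)=v/k$ and $g=\delta\bar f_k$. Then $g+Q(\dot g)=\delta\bar x$, so Lemma A.5 gives $|h-\delta\bar f_k|\le15\delta\alpha^2$.

**Nonlinear layer.** For each $j$, let $\ell_j$ be the form $R_j$ applied to the states of the filter layer. Thus $\ell_j=\delta\bar R_j+O(\delta\alpha^2)$. Take
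$$Q(v)=\delta\alpha\,q_j(v/\delta),\qquad g=\delta\big(\bar R_j-\alpha q_j(\bar r_j)\big).$$
Since $\dot{\bar r}_j=O(1)$, we have $\dot g=\delta(\bar r_j+O(\alpha))$. Hence $\ell_j-g-Q(\dot g)=O(\delta\alpha^2)$. Lemma A.5 gives $h=g+O(\delta\alpha^2)$, and so
$$\frac{\ell_j-h}{\delta\alpha}=q_j(\bar r_j)+O(\alpha).$$

In both layers $g_0=0$, and $|\dot g|\le\frac12$ for small $\delta$. Moreover $\dot g$ is Lipschitz uniformly over inputs, because $\bar x$ is. So the hypotheses of Lemma A.5 on $g$ hold. A linear readout of the two layers therefore equals $F^\circ(x^t)+O(\alpha)$ for all $t\ge0$.

**The constant.** Add one neuron $\dot h=\tanh(K(\delta\kappa-h)+e)$ with $K=(B+1)/(\delta\alpha)$, and add $h/\delta$ to the readout. Whenever $|h/\delta-\kappa|\ge\alpha$, the state moves towards $\delta\kappa$ at speed at least $\tanh1$. Hence $|h/\delta|\le|\kappa|+\alpha$ always, and $|h/\delta-\kappa|\le\alpha$ for $t\ge t_0:=\delta|\kappa|/\tanh1$.

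For $t\ge t_0$ the total error is at most $\Delta+\varepsilon/4+O(\alpha)$. For $t\le t_0$ and small $\delta$, both $|F(x^t)|$ and $|F^\circ(x^t)|$ are at most $\varepsilon/4$. The error is then at most $|\kappa|+\varepsilon/2+O(\alpha)$. Both bounds are below $\Delta+\varepsilon$ for small $\alpha$.

**The clock.** Let $\operatorname{tri}$ be the $2\pi$-periodic triangle wave with range $[-1,1]$. Apply Lemma A.6, with accuracy $\eta$, to the vector of waveforms $-Q\circ\operatorname{tri}$, one for each dithered neuron.

Multiply the recurrent matrix of this clock by $\omega$. Its solutions become $h_{\omega t}/\omega$, where $h$ solves the original clock equation with a time-rescaled disturbance of the same norm. Affine functions of the new state thus provide the signals $D$ required by Lemma A.5, with $\tau=2\pi/\omega$. Take $\omega$ large enough that $\tau\le\tau_0$ for every dithered neuron.

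**Size of the state.** Every preactivation above is affine in the state and the input, so the whole system has the form (4). The neurons outside the clock contribute at most $C\delta$ to $\|h\|_\Sigma$, where $C$ is independent of $\delta$ and $\omega$. The clock contributes at most $C'/\omega$, where $C'$ is independent of $\omega$. Our order of choices lets us make each at most $\varepsilon/3$.

To reach any larger width, add idle neurons $\dot h=\tanh(b_0-K_0h+e)$ with no outgoing weights, where $b_0$ is arbitrary. They satisfy $|h|\le(|b_0|+B)/K_0$, so together they contribute at most $\varepsilon/3$ for large $K_0$. $\square$

*Proof of Theorem 3.5.* Fix $\beta>0$ and $0<\varepsilon<1$. Take $\theta$ from Proposition A.3 with $B=\beta(d+2)$, and let $|\tilde\theta-\theta|_2\le\beta$. The perturbed state solves (4) with
$$e=(\widetilde W-W)h+(\widetilde U-U)x+(\tilde b-b).$$
Suppose that $\sum_j\sup_{s\le T}|h_{j,s}|=1$ for some $T$. Every column of the perturbation has Euclidean norm at most $\beta$. The triangle inequality over columns gives
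$$\|e\mathbf 1_{[0,T]}\|_*\le\beta(1+d+1)=B.$$
Proposition A.3 then bounds the same sum by $\varepsilon<1$, a contradiction.

By continuity the sum stays below $1$, so $\|e\|_*\le B$ and Proposition A.3 applies for all time. Perturbing the readout adds at most $\beta\|h\|_\Sigma$ to the error. Hence $E_\theta(\beta)\le\Delta+(1+\beta)\varepsilon$.

Such a $\theta$ exists at every large width. Letting $\beta\to\infty$ and $(1+\beta)\varepsilon\to0$ slowly with $m$ gives $E(\beta)\le\Delta$ for all $\beta$. Theorem 3.3 gives equality for $\beta>0$. The value of the infimum at $\beta=0$ is Proposition 3.4. $\square$

### A.4 Proof of Theorem 3.7

Fix $\beta>0$ and a small $\alpha>0$. Constants in $O(\cdot)$ depend only on the target. The zero input shows that $G(0)=0$. By the Stone–Weierstrass theorem there is a polynomial $P$ in finitely many $f_k$, with no constant term, such that $|P-G|\le\alpha$. By (2), $P$ is $L$-Lipschitz in time along every input, for some $L$. Choose
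$$B=\beta(d+2),\qquad N\ge B^2/\alpha^4,\qquad K\ge(1+L+B+\beta\sqrt N)/\alpha^2.$$

Take an inner network from Proposition A.3 with accuracy $\alpha/K$ and noise level $\beta(N+d+2)$. Call its output $u$. Add $N$ outer neurons and read out from them alone:
$$\dot h_i=\tanh\big(K(\alpha u-h_i)+\alpha\nu^\top x\big),\qquad y=\frac1{\alpha N}\sum_{i=1}^Nh_i.$$

Now perturb $W,U,b$ by at most $\beta$. Consider an initial time interval on which the inner state has $\|\cdot\|_\Sigma\le1$ and every outer neuron has $|h_i|\le1$. As in Section A.3, the inner disturbance has norm at most $\beta(N+d+2)$ there. So $|u-H_t|\le\alpha/K$, and the inner state has $\|\cdot\|_\Sigma\le\alpha/K$.

Write the disturbance of outer neuron $i$ as $e_i+w_i$, where $w_i$ is the part of $(\widetilde W-W)h$ that comes from the outer neurons. Then $\|e\|_*\le B$, $w_i(0)=0$, and $|w_i|,|\dot w_i|\le\beta\sqrt N$. Put
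$$g_i=\alpha H_t-(\alpha P-w_i)/K.$$
Then $g_i(0)=0$, $g_i=\alpha H_t+O(\alpha^2)$ and $\dot g_i=\alpha(\nu^\top x+G)+O(\alpha^2)$. The residual in Lemma A.4 is
$$K\alpha(u-H_t)+\alpha(\nu^\top x+P)+e_i-\operatorname{artanh}\dot g_i=e_i+O(\alpha^2).$$
Therefore
$$h_i=\alpha H_t+O(\alpha^2),\qquad|\dot h_i-\alpha\dot H_t|\le2\|e_i\|_\infty+O(\alpha^2).$$
Both assumed bounds hold strictly for small $\alpha$, so the interval extends to $[0,\infty)$. Averaging over $i$ gives $y=H_t+O(\alpha)$ and $\dot y=\dot H_t+O(\alpha)$.

Every neuron has state $O(\alpha)$ and speed at most $1$. A readout perturbation with $|\tilde c-c|_1\le\beta'$ therefore adds at most $\beta'(1+O(\alpha))$ to the error. Conversely, let the inner network contain an idle neuron with bias $b_0=1/\alpha$. Its initial speed is $\tanh(1/\alpha)$. Placing the whole readout perturbation on it gives an error of at least $\beta'\tanh(1/\alpha)-O(\alpha)$.

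Letting $\alpha\to0$ and $\beta\to\infty$ slowly with the width proves (a) and (b). $\square$

### A.5 Proofs of the propositions

*Proof of Proposition 2.3.* For a linear RNN, half the difference of the outputs at $\mathbf x$ and $-\mathbf x$ is the convolution of $\mathbf x$ with $\hat\rho(s)^\top=c^\top e^{Ws}U$. Hence $\|\rho-\hat\rho\|_{L^1}\le\|\mathbf H-\widehat{\mathbf H}\|$, and $\hat\rho_m\to\rho$ in $L^1$. Replacing $W_m$ by $W_m+\beta_0I$ multiplies the kernel by $e^{\beta_0s}$. So
$$\|e^{\beta_0s}\hat\rho_m\|_{L^1}\le\|\rho\|_{L^1}+E_{\theta_m}(\beta_0).$$
Apply Fatou's lemma along a subsequence that converges almost everywhere. $\square$

*Proof of Proposition 3.4.* By the Stone–Weierstrass theorem and Cybenko (1989), $F$ is within $\varepsilon$ of some
$$\varphi(f)=\sum_ja_j\tanh(w_j^\top f+b_j),\qquad f=(f_1,\dots,f_n).$$
In particular $|\varphi(0)|\le\varepsilon$. By Lemma A.4 with $g=\delta f_k$, the neurons $\dot h=\tanh(k(\delta x-h))$, divided by $\delta$, provide $\hat f=f+O(\delta^2)$.

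Add neurons $\dot z_j=\tanh(w_j^\top\hat f+b_j)$ and put $\ell=\delta\sum_ja_jz_j$. Then $\dot\ell=\delta\varphi(f)+O(\delta^3)$. Add a last neuron $\dot h=\tanh((\ell-h)/\delta)$. For $g=\ell-\delta^2(\varphi(f)-\varphi(0))$, its residual in Lemma A.4 is $-\delta\varphi(0)+O(\delta^2)$. So the readout $(\ell-h)/\delta^2$ is within $3\varepsilon+O(\delta)$ of the target. $\square$

*Proof of Proposition 3.8.* If $h$ solves (1), then $h_{\lambda t}/\lambda$ solves (1) with recurrent matrix $\lambda W$ and input $x_{\lambda t}$. Replacing $W$ by $\lambda W$ therefore divides $\|\widehat{\mathbf H}\|$ by $\lambda$. With $\lambda=1+\beta/|W|_2$ and $E=E_\theta(\beta)$, this gives
$$\|\mathbf H\|-E\le(\|\mathbf H\|+E)/\lambda,$$
which rearranges to the claim. If $W=0$, let $\lambda\to\infty$. $\square$

### A.6 Proofs of lemmas

**Lemma A.4 (Comparison).** Let $K>0$ and let $\dot h=\tanh(p-Kh)$ be a scalar equation on an interval starting at $0$. Let $g$ be Lipschitz with $g_0=h_0$ and $|\dot g|<1$. Suppose the *residual* $r=p-Kg-\operatorname{artanh}\dot g$ satisfies $|r|\le\eta$. Then $K|h-g|\le\eta$ and $|\dot h-\dot g|\le2\eta$.

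*Proof.* We have
$$\dot h-\dot g=\tanh\big(\operatorname{artanh}\dot g+r-K(h-g)\big)-\dot g.$$
This has the sign of $r-K(h-g)$ and is no larger in absolute value. So $|h-g|$ cannot increase while $K|h-g|>\eta$. This gives the first bound, and the second follows from it. $\square$

**Lemma A.5 (Dither).** Let $Q:[-1,1]\to\mathbb R$ be continuous and nondecreasing, and let $\eta,L,B>0$. There are $A,\tau_0>0$ with the following property. Suppose that $0<\tau\le\tau_0$, $|e|\le B$, and:

1. on every interval of length $\tau$, $|D+Q(\Lambda)|\le\eta$ for some function $\Lambda$ whose values on that interval are uniformly distributed in $[-1,1]$;
2. $g_0=0$, $|\dot g|\le\frac12$, $\dot g$ is $L$-Lipschitz, and $|\ell-g-Q(\dot g)|\le\mu$.

Then the solution of $\dot h=\tanh(A(\ell+D-h)+e)$ with $h_0=0$ satisfies $|h-g|\le\mu+6\eta$ for all $t\ge0$.

*Proof.* Choose $r\in(0,\frac12]$ such that $Q(v+r)-Q(v-r)\le\eta$ for $|v|\le\frac12$. Choose $A$ with $\tanh(A\eta-B)\ge1-r/4$, and let $\tau_0=\min(\eta/2,\,r/(2L))$. The difference $Z=h-g$ changes by at most $2\tau\le\eta$ on an interval of length $\tau$.

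Suppose $Z_t\ge\mu+4\eta$, and put $v=\dot g_t$. On $[t,t+\tau]$ we have $Z\ge\mu+3\eta$ and $|\dot g-v|\le r/2$. At those times when $\Lambda\ge v-r$,
$$\ell+D-h\le\mu+Q(\dot g)+\eta-Q(v-r)-Z\le-\eta,$$
so $\dot h\le-1+r/4$. The remaining times form a fraction $(1+v-r)/2$ of the interval, and there $\dot h\le1$. The mean of $\dot h$ is thus at most $v-3r/4$. The mean of $\dot g$ is at least $v-r/2$. Hence $Z_{t+\tau}<Z_t$.

By induction, $Z\le\mu+5\eta$ at all multiples of $\tau$, and so $Z\le\mu+6\eta$ at all times. For the lower bound, negate $h,g,\ell,D,e,\Lambda$ and replace $Q(v)$ by $-Q(-v)$. $\square$

**Lemma A.6 (Clock).** Let $\phi:\mathbb R\to\mathbb R^n$ be continuous and $2\pi$-periodic, and let $\eta,B>0$. There are a network (4) with $U=0$, an affine map $\mathsf D$ and a constant $R$ such that the following holds for all $\|e\|_*\le B$. The state satisfies $|h_t|_\infty\le R$, and for every $t\ge0$ there is a phase $s_0$ with
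$$|\mathsf D(h_{t+s})-\phi(s_0+s)|_\infty\le\eta,\qquad0\le s\le2\pi.$$

*Proof.* Trigonometric polynomials are dense. Each is an affine function of
$$\Gamma(s)=(e^{iks})_{k=1}^J\in\mathbb C^J\cong\mathbb R^{2J}$$
for some $J\ge2$. It therefore suffices to treat $\phi=\Gamma$ with arbitrary $\eta$.

**Step 1: an ideal oscillator.** For $(\zeta,w)\in\mathbb C^J\times\mathbb C^J$ with $\zeta_1\ne0$, consider
$$\dot w=\zeta,\qquad\dot\zeta=-2\zeta-w+\Psi(\zeta),\qquad\Psi_k(\zeta)=\frac{(1+ik)^2}{ik}\Big(\frac{\zeta_1}{|\zeta_1|}\Big)^k. \tag{5}$$
It has the periodic orbit $\mathcal O$ given by $\zeta_k=e^{ikt}$, $w_k=e^{ikt}/(ik)$.

In the rotating coordinates $e^{-ikt}(\zeta_k,w_k)$, the linearization along this solution is constant and block triangular. The blocks with $k\ge2$ have eigenvalues $-1\pm ik$. For $k=1$ the rotating equations are
$$\dot\zeta_1=-(2+i)\zeta_1-w_1+2\zeta_1/|\zeta_1|,\qquad \dot w_1=\zeta_1-iw_1.$$
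Their real Jacobian at $(1,-i)$ is
$$\begin{pmatrix}-2&1&-1&0\\-1&0&0&-1\\1&0&0&1\\0&1&-1&0\end{pmatrix}.$$
Its characteristic polynomial is $s(s^3+2s^2+4s+4)$. The cubic is Hurwitz, since its coefficients are positive and $2\cdot4>4$. By Theorem A.2, $\mathcal O$ is asymptotically stable.

We have $\zeta_2=\zeta_1^2$ on $\Gamma$ and $\zeta_2=-\zeta_1^2$ on $-\Gamma$, so these curves are disjoint. Choose $r>0$ so small that the closed $r$-neighbourhood $\mathcal N$ of $\mathcal O$ has a $\zeta$-projection $V$ that avoids $\{\zeta_1=0\}$ and satisfies $V\cap(-V)=\emptyset$.

There is $\varepsilon_0>0$ with the following property.

> $(*)$ Every curve in $\mathcal N$ that starts on $\mathcal O$ and satisfies (5) up to an error of at most $2\varepsilon_0$ stays within $r/2$ of $\mathcal O$. On each window of length $2\pi$, its $\zeta$-component is within $\eta/2$ of a shift of $\Gamma$.

Indeed, let $r_1\le r/2$. By asymptotic stability there are $r_2$ and $T$ such that the flow keeps the $r_2$-neighbourhood of $\mathcal O$ within distance $r_1/2$ of $\mathcal O$, and maps it into the $r_2/2$-neighbourhood at time $T$. For small $\varepsilon_0$, Grönwall's inequality on successive intervals of length $T$ keeps the curve within $r_1$ of $\mathcal O$. If $r_1$ and $\varepsilon_0$ are small, Grönwall's inequality on a window of length $2\pi$ gives the second assertion.

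**Step 2: a network that tolerates small noise.** Consider the functions $\operatorname{artanh}(a^\top\zeta)$ with $a\in\mathbb R^{2J}$ and $|a^\top\zeta|\le\frac14$ on $V$. All odd Taylor coefficients of $\operatorname{artanh}$ are nonzero. Differentiating with respect to the scale of $a$ at zero shows that the closed span of these functions contains all odd powers of linear forms, hence all odd polynomials.

Odd polynomials are dense in $C(V)$. To see this, extend a function oddly to the disjoint union $V\cup(-V)$, approximate it by a polynomial, and take the odd part. So we can choose finitely many $a_j$ and $\psi_j\in\mathbb R^{2J}$ with
$$\Big|\Psi(\zeta)-\sum_j\psi_j\operatorname{artanh}(a_j^\top\zeta)\Big|_2\le\varepsilon_0\quad\text{on }V.$$

For small $\delta>0$, consider the network with real state $(\delta\zeta,\delta w,(y_j)_j)$ and equations
$$\delta\dot\zeta=\tanh\Big(\delta\Big(-2\zeta-w+\sum_j\psi_jz_j\Big)+e\Big),\qquad\delta\dot w=\tanh(\delta\zeta+e),\qquad\dot y_j=\tanh(z_j+e),$$
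where $z_j=(a_j^\top w-y_j)/\delta$. Suppose every component of the disturbance is at most $\delta^2$. Start with $(\zeta,w)\in\mathcal O$ and $z_j=\operatorname{artanh}(a_j^\top\zeta)$.

As long as $(\zeta,w)\in\mathcal N$ and all $|z_j|\le1$, we have
$$\dot w=\zeta+O(\delta),\qquad\dot\zeta=-2\zeta-w+\sum_j\psi_jz_j+O(\delta)=O(1).$$
Apply Lemma A.4 to $y_j$, with $K=1/\delta$ and $g=a_j^\top w-\delta\operatorname{artanh}(a_j^\top\zeta)$. Since $\dot g=a_j^\top\zeta+O(\delta)$, the residual is $O(\delta)$. Therefore
$$z_j=\operatorname{artanh}(a_j^\top\zeta)+O(\delta).$$
For small $\delta$, it follows that $|z_j|\le\frac12$ and that (5) holds up to $2\varepsilon_0$. With $(*)$, this shows that neither constraint is ever reached. So the state is uniformly bounded, and the conclusion of $(*)$ holds for all time.

Translate the initial state to $0$, absorbing the translation into the bias. We obtain a *base network* $(W^0,b^0)$ and an affine output map that have the required properties, with accuracy $\eta/2$, whenever each disturbance component is at most $\delta^2$.

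**Step 3: large noise.** Replace base neuron $j$ by $N$ copies $h_{j,1},\dots,h_{j,N}$ with mean $\bar h_j$, obeying
$$\dot h_{j,i}=\tanh(p_j-h_{j,i}+e_{j,i}),\qquad p=(W^0+I)\bar h+b^0.$$
For comparison, let $\dot g_j=\tanh(p_j-g_j)$ with $g_j(0)=0$. Lemma A.4 gives $|h_{j,i}-g_j|\le\|e_{j,i}\|_\infty$, and hence $|\bar h_j-g_j|\le B/\sqrt N$. Now
$$\dot g=\tanh\big(W^0g+b^0+(W^0+I)(\bar h-g)\big).$$
For large $N$, this is the base network with a disturbance of at most $\delta^2$ in each component. So $g$ is uniformly bounded, and so is every $h_{j,i}$. Applying the base output map to $\bar h$ gives accuracy $\eta/2+O(B/\sqrt N)$, which is at most $\eta$ for large $N$. $\square$

**Lemma A.7 (Reduction).** For every fading target and every $\varepsilon>0$, there is an approximation
$$\Big|F-\kappa-\lambda(f_1,\dots,f_n)-\sum_{j=1}^Mq_j(r_j)\Big|\le\Delta+\varepsilon\quad\text{on }\mathcal B.$$
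Here $\kappa$ is a constant, $\lambda$ is a linear form, and each $r_j$ is a linear form in $(f_k-f_1)_{k\le n}$. Each $q_j:\mathbb R\to\mathbb R$ is smooth and nondecreasing, has bounded first and second derivatives, and satisfies $q_j(0)=0$.

*Proof.* We follow the classical computation of the distance from a continuous function to a subalgebra. Take $\gamma$ attaining the minimum in Definition 3.1. Put $G=F-\gamma^\top f_1$ and $\Pi_n=(f_k-f_1)_{k\le n}$.

Suppose $\Pi_n(\xi)=\Pi_n(\xi')$ for all $n$, and let $a=f_1(\xi')-f_1(\xi)$. Then $f_k(\xi'-\xi-a)=0$ for all $k$, so $\xi'=\xi+a$. Hence $|G(\xi')-G(\xi)|\le2\Delta$. By compactness of $\mathcal B\times\mathcal B$, there is $n$ such that
$$|\Pi_n(\xi)-\Pi_n(\xi')|_\infty\le1/n\quad\Longrightarrow\quad|G(\xi)-G(\xi')|\le2\Delta+\varepsilon.$$

Cover $\Pi_n(\mathcal B)$ by finitely many nonempty relatively open sets of diameter at most $1/n$. On the preimage of each, $G$ is within $\Delta+\varepsilon/2$ of a constant. A partition of unity combines these constants into a continuous function $P$ with $|G-P\circ\Pi_n|\le\Delta+\varepsilon/2$. At a further cost of $\varepsilon/2$, take $P$ to be a polynomial.

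Powers of linear forms span the polynomials, so $P\circ\Pi_n=\kappa+\sum_jP_j(r_j)$ with univariate polynomials $P_j$ that vanish at $0$. Multiply each $P_j$ by a smooth, compactly supported cutoff that equals $1$ on the range of $r_j$. Then add $v\mapsto Cv$, with $C$ large enough to make the result $q_j$ nondecreasing. The claim follows with $\lambda=\gamma^\top f_1-C\sum_jr_j$. $\square$
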